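# Marginal values and second-order multipliers by least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonlinear program with $C^2$ data and additively perturbed constraints, satisfying an inf-boundedness condition, Rockafellar estimated the generalized subgradients and subderivatives of the optimal value function by multiplier vectors that obey a second-order condition. A short, self-contained proof of his full theorem is given, with no constraint qualification or Lipschitz assumption. Projection on the epigraph of the value function is a least-squares problem. Its residual is already a second-order multiplier vector, even when the objective receives weight zero. The augmented Lagrangian and the limit formula for proximal subgradients are therefore unnecessary. The proof uses only Taylor's formula, compactness and the separation of convex sets.

*Key words:* Marginal values, second-order necessary conditions, Lagrange multipliers, subgradients, least squares.

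## 1. Introduction

Given functions $f_0,\dots,f_m$ of class $C^2$ on $\mathbb R^n$, we attach to each $u\in\mathbb R^m$ the problem

$$
(\mathrm P_u)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)+u_i\ \begin{cases}\le 0,& i=1,\dots,s,\\ =0,& i=s+1,\dots,m.\end{cases}
$$

Write $F(u)$ for its feasible set, $X(u)$ for its set of optimal solutions and $p(u)$ for its optimal value, which is $\infty$ if $F(u)=\emptyset$. Except in Section 5, we assume *inf-boundedness*: for all $u\in\mathbb R^m$ and $\alpha\in\mathbb R$,

$$
\bigcup_{u'\in U}\{x\in F(u')\mid f_0(x)\le\alpha\}\ \text{ is bounded for some neighborhood } U \text{ of } u. \tag{1.1}
$$

Since the $f_i$ are continuous, this has the following consequence:

$$
\begin{gathered}
\text{if } u^k\to u,\ x^k\in F(u^k) \text{ and } \limsup f_0(x^k)\le\alpha\in\mathbb R,\\
\text{then } \{x^k\} \text{ has a cluster point } x\in F(u) \text{ with } f_0(x)\le\alpha .
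\end{gathered}\tag{1.2}
$$

Hence $p$ is lower semicontinuous and never $-\infty$, and $X(u)$ is nonempty and compact when $p(u)<\infty$. At such a point $u$, the *subderivatives*, *subgradients* and *singular subgradients* of $p$ are defined by

$$
p^\uparrow(u;h)=\sup_{\varepsilon>0}\ \limsup_{\substack{(u',p(u'))\to(u,p(u))\\ t\downarrow0}}\ \inf_{|h'-h|\le\varepsilon}\frac{p(u'+th')-p(u')}{t},\tag{1.3}
$$

$$
\begin{aligned}
\partial p(u)&=\{y\mid y\cdot h\le p^\uparrow(u;h)\text{ for all }h\},\\
\partial^0p(u)&=\{y\mid y\cdot h\le0\text{ whenever }p^\uparrow(u;h)<\infty\}.
\end{aligned}\tag{1.4}
$$

Gauvin [4] estimated $\partial p(u)$ by first-order multiplier vectors under the Mangasarian–Fromovitz qualification. Rockafellar removed the qualification in [9]. In [10] he showed that only multiplier vectors with a certain second-order property are needed. Our purpose is to give a simpler proof of that theorem.

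To state it, let $I(u,x)=\{i\ge1\mid f_i(x)+u_i=0\}$ for $x\in F(u)$, and for any index set $I$ put

$$
Z_I(x)=\{w\in\mathbb R^n\mid \nabla f_i(x)\cdot w=0\text{ for all }i\in I\}.
$$

Subspaces are said to converge when their orthogonal projection matrices do, so every sequence of subspaces has a convergent subsequence. Let $\mathcal M(u,x)$ be the collection of all limits of subspaces $Z_{I(u,x)}(x^k)$ with $x^k\to x$ in $\mathbb R^n$. Denote by $K(u,x)$ the cone of vectors $\lambda=(\lambda_0,\dots,\lambda_m)$ such that

$$
\lambda_0,\dots,\lambda_s\ge0,\qquad \lambda_i=0\ \text{ for } i\notin I(u,x)\cup\{0\},\qquad \sum_{i=0}^m\lambda_i\nabla f_i(x)=0,\tag{1.5}
$$

$$
H(x,\lambda):=\sum_{i=0}^m\lambda_i\nabla^2f_i(x)\ \text{ is positive semidefinite on some }M\in\mathcal M(u,x).\tag{1.6}
$$

The second-order multiplier sets of [10] are two slices of this cone:

$$
K^2(u,x)=\{y\mid(1,y)\in K(u,x)\},\qquad K_0^2(u,x)=\{y\mid(0,y)\in K(u,x)\}.
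$$

A cone, convex or not, is *pointed* if no sum of nonzero elements of it vanishes. The set $0^+Y$ consists of all limits of $t_ky^k$ with $y^k\in Y$ and $t_k\downarrow0$. We take $\sup\emptyset=-\infty$.

**Theorem 1** (Rockafellar [10, Theorem 6]). *Assume* (1.1) *and $p(u)<\infty$, and put*

$$
Y=\bigcup_{x\in X(u)}K^2(u,x),\qquad Y_0=\bigcup_{x\in X(u)}K_0^2(u,x).
$$

(a) *Both sets are closed, and $Y_0$ is a cone that contains $0$ and includes $0^+Y$.*

(b) *One has $\partial p(u)\subset\operatorname{cl}\operatorname{co}(Y+Y_0)$, and*

$$
p^\uparrow(u;h)\le\sup_{y\in Y}y\cdot h\qquad\text{if } y\cdot h\le0\text{ for all }y\in Y_0.\tag{1.7}
$$

(c) $Y=\emptyset\ \Rightarrow\ \partial p(u)=\emptyset\ \Rightarrow\ \{0\}\ne\partial^0p(u)\subset\operatorname{cl}\operatorname{co}Y_0$.

(d) *The set $Q=\{h\mid y\cdot h<0\text{ for all nonzero }y\in Y_0\}$ lies in the interior of $\{h\mid p^\uparrow(u;h)<\infty\}$. It is nonempty exactly when $Y_0$ is pointed, which is always so if $s=m$. In that case $\partial^0p(u)$ is pointed and*

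$$
\partial p(u)\subset\operatorname{co}(Y+Y_0),\qquad\partial^0p(u)\subset\operatorname{co}Y_0.\tag{1.8}
$$

The proof in [10] starts from a theorem of [8], which recovers $\partial p(u)$ from ordinary and rescaled limits of multiplier vectors for the augmented Lagrangian. It removes a growth condition from that theorem, expands the augmented Lagrangian to second order, and passes to the two kinds of limits. The multiplier vectors in question are the proximal subgradients of $p$; see also Steed [12], who gives a second-order estimate for Fréchet subgradients. Gollan [5] has complementary estimates with other multiplier sets.

We know of no later proof of the whole of Theorem 1. With the theory in [11, Chapters 6 and 8] one can bypass the augmented Lagrangian and use proximal subgradients directly. That route still rests on the limit formula of [8], which contains two substantial facts: the polarity between tangents and limits of normals, and the approximation of horizontal normals to an epigraph by nonhorizontal ones.

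Here the approximation theorem is not needed at all. Proposition 3 shows that every residual of a projection on the epigraph satisfies (1.5) and (1.6), whether it is horizontal or not. The polarity comes from a single minimization in the manner of Rolle's theorem (Propositions 1 and 2). Ordinary and singular multipliers stay together in one cone, so one limit argument serves for both, and the closure operation in (1.8) is removed by an elementary fact about pointed cones.

Several ingredients have precedents. Normals defined by nearest points, and their polarity with tangents, are due to Clarke [2], who applies them to value functions at first order in [3, Section 6.5]. Proposition 2 is thus a known statement, and Proposition 1 follows the pattern of approximate mean value theorems such as Zagrodny's [13]. Treating the objective as one more term in a sum of squares is Morrison's device [7]. Penalty derivations of second-order conditions appear in McShane [6] and, for abnormal problems, in Arutyunov [1]. The diagonal argument of Proposition 4 and the localization in Section 5 are adapted from [10]. None of these results is assumed below.

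## 2. Subgradients and nearest points

Fix $u$ with $p(u)<\infty$. To give the objective the same sign convention as the constraints, we reflect the epigraph and set

$$
E=\{(-\alpha,u')\in\mathbb R\times\mathbb R^m\mid p(u')\le\alpha\},\qquad \bar e=(-p(u),u).
$$

The set $E$ is closed. Call $r$ a *residual at* $e\in E$ if $e$ is a point of $E$ nearest to $e+r$, or equivalently if

$$
2r\cdot(e'-e)\le|e'-e|^2\quad\text{for all }e'\in E.\tag{2.1}
$$

Let $N$ be the set of all limits of $r^k/|r^k|$, where $r^k\neq0$ is a residual at $e^k$ and $e^k\to\bar e$. Projecting the points $(-p(u)+1/k,u)\notin E$ on $E$ shows that $N\ne\emptyset$.

**Proposition 1.** *If $z\in E$ and $z+v\notin E$, there is a residual $r\ne0$ at some $e\in E$ such that*

$$
|e-z|\le2|v|,\qquad \operatorname{dist}(z+v,E)<2\,v\cdot r/|r| .
$$

**Proof.** Let $\delta=\operatorname{dist}(z+v,E)$, so that $0<\delta\le|v|$. The function

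$$
\Phi(\tau,e)=|z+\tau v-e|^2-\delta^2\tau
$$

attains its minimum over $[0,1]\times E$. It is nonnegative when $\tau=0$ or $\tau=1$, whereas $\Phi(\tau,z)<0$ for small $\tau>0$. A minimizer $(\tau,e)$ therefore has $0<\tau<1$, and $r=z+\tau v-e$ is a residual at $e$ with $|r|<\delta$. Differentiation in $\tau$ gives $2v\cdot r=\delta^2$. Hence $r\ne0$ and $2v\cdot r/|r|>\delta$. Finally, $|e-z|\le|v|+|r|\le2|v|$. ∎

**Proposition 2.** *For $v=(-\beta,h)\in\mathbb R\times\mathbb R^m$,*

$$
p^\uparrow(u;h)\le\beta\quad\Longleftrightarrow\quad\lambda\cdot v\le0\ \text{ for all }\lambda\in N.
$$

**Proof.** Suppose the condition on the right holds. Then

$$
\operatorname{dist}(z+tv,E)/t\to0\quad\text{as } z\to\bar e\text{ in }E\text{ and }t\downarrow0 .
$$

Indeed, if this quotient exceeded some $\varepsilon>0$ along a sequence $(z^k,t_k)$, Proposition 1 applied to $z^k$ and $t_kv$ would produce in the limit a vector $\lambda\in N$ with $\lambda\cdot v\ge\varepsilon/2$.

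Now take $z=(-p(u'),u')$ and any $\varepsilon>0$. For $z$ close to $\bar e$ and $t$ small, some $(\beta',h')$ within $\varepsilon$ of $(\beta,h)$ satisfies $p(u'+th')\le p(u')+t\beta'$. The upper limit in (1.3) is thus at most $\beta+\varepsilon$. Since it can only increase as $\varepsilon\downarrow0$, we get $p^\uparrow(u;h)\le\beta$.

Conversely, suppose $p^\uparrow(u;h)\le\beta$. Let $\lambda=\lim r^k/|r^k|$, where $r^k$ is a residual at $e^k=(-\alpha_k,u^k)\to\bar e$. From $p(u^k)\le\alpha_k$ and lower semicontinuity we have $p(u^k)\to p(u)$. Fix $\varepsilon>0$. By (1.3), for all large $k$ and small $t>0$ there is an $h'$ with

$$
|h'-h|\le\varepsilon,\qquad p(u^k+th')\le\alpha_k+t(\beta+\varepsilon).
$$

Thus $e^k+tv'\in E$ for some $v'$ with $|v'-v|\le2\varepsilon$, and (2.1) gives

$$
r^k\cdot v\le2\varepsilon|r^k|+\tfrac t2(|v|+2\varepsilon)^2 .
$$

Let $t\downarrow0$, divide by $|r^k|$, and then let $k\to\infty$ and $\varepsilon\downarrow0$. This yields $\lambda\cdot v\le0$. ∎

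Let $C$ be the closed convex cone generated by $N$. By separation and Proposition 2, a vector $(\lambda_0,y)$ belongs to $C$ exactly when $y\cdot h\le\lambda_0\beta$ for all $h$ and all real $\beta\ge p^\uparrow(u;h)$. The definitions (1.4) therefore read

$$
\partial p(u)=\{y\mid(1,y)\in C\},\qquad\partial^0p(u)=\{y\mid(0,y)\in C\}.\tag{2.2}
$$

## 3. Residuals and second-order multiplier vectors

The next proposition is the main step.

**Proposition 3.** *If $r$ is a residual at $e=(-\alpha,u')\in E$ and $x\in X(u')$, then $r\in K(u',x)$.*

**Proof.** Write $f=(f_0,\dots,f_m)$, with Jacobian $\nabla f$, and let

$$
D=\{d\in\mathbb R^{1+m}\mid d_i\le0\text{ for }0\le i\le s,\ \ d_i=0\text{ for }i>s\}.
$$

Every point $d'-f(x')$ with $d'\in D$ and $x'\in\mathbb R^n$ lies in $E$. Moreover $d:=e+f(x)\in D$. Hence $(x,d)$ solves the least-squares problem

$$
\text{minimize }\ |e+r+f(x')-d'|^2\ \text{ over }(x',d')\in\mathbb R^n\times D,\tag{3.1}
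$$

and the minimum is $|r|^2$. Varying $d'_i$ for $0\le i\le s$ shows that $r_i\ge0$, with $r_i=0$ if $d_i<0$. Varying $x'$ shows that $\sum_i r_i\nabla f_i(x)=0$. This proves (1.5).

Let $I=I(u',x)$ and $w\in Z_I(x)$. We claim that $w\cdot H(x,r)w\ge0$. The claim is unchanged when $w$ is replaced by $-w$, so we may assume $\nabla f_0(x)\cdot w\le0$. Then

$$
d'=d+t\nabla f(x)w\in D\quad\text{for small }t>0,
$$

because component $0$ does not increase, the components in $I$ stay zero, and the others stay negative. With this $d'$ and $x'=x+tw$, problem (3.1) gives

$$
|r|^2\le|r+f(x+tw)-f(x)-t\nabla f(x)w|^2=|r|^2+t^2\,w\cdot H(x,r)w+o(t^2).
$$

The claim follows, so (1.6) holds with $M=Z_I(x)$. ∎

**Remark.** If $r_0>0$, then (1.5) forces $\nabla f_0(x)\cdot w=0$ on $Z_I(x)$. If $r_0=0$ it need not, and imposing that equation could lose a dimension of the subspace. The choice between $w$ and $-w$ avoids this loss. That is why horizontal residuals need no approximation.

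**Proposition 4.** *Suppose $(u^k,x^k,\lambda^k)\to(u,x,\lambda)$, with $x^k\in F(u^k)$ and $\lambda^k\in K(u^k,x^k)$. Then $\lambda\in K(u,x)$.*

**Proof.** By continuity, $x\in F(u)$, and $I_k:=I(u^k,x^k)$ is included in $I:=I(u,x)$ for large $k$. So (1.5) passes to the limit.

The matrix $H_k=H(x^k,\lambda^k)$ is positive semidefinite on a limit of subspaces $Z_{I_k}(\xi)$ with $\xi\to x^k$. Since $PH_kP$ depends continuously on the projection matrix $P$, we can choose $\xi^k$ with $|\xi^k-x^k|<1/k$ and

$$
w\cdot H_kw\ge-|w|^2/k\quad\text{for all }w\in Z_{I_k}(\xi^k).
$$

This inequality holds in particular on $Z_I(\xi^k)$. Along a subsequence, the subspaces $Z_I(\xi^k)$ converge to some $M\in\mathcal M(u,x)$. Each $w\in M$ is the limit of its projections on them, so $w\cdot H(x,\lambda)w\ge0$. ∎

**Corollary.** *The set $\Lambda=\bigcup_{x\in X(u)}K(u,x)$ is a closed cone containing $0$, and $N\subset\Lambda$.*

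**Proof.** The first assertion follows from Proposition 4 with $u^k=u$, since $X(u)$ is nonempty and compact. For the second, let $\lambda=\lim r^k/|r^k|$, where $r^k$ is a residual at $(-\alpha_k,u^k)\to\bar e$. Choose $x^k\in X(u^k)$. Since $f_0(x^k)\le\alpha_k\to p(u)$, (1.2) provides a cluster point $x\in X(u)$. Proposition 3 gives $r^k/|r^k|\in K(u^k,x^k)$, and Proposition 4 gives $\lambda\in K(u,x)$. ∎

## 4. Estimates in terms of second-order conditions

**Proof of Theorem 1.** The sets $Y$ and $Y_0$ are the slices of $\Lambda$ at $\lambda_0=1$ and $\lambda_0=0$. Every element of $\Lambda$ is either $(0,y)$ with $y\in Y_0$ or a positive multiple of $(1,y)$ with $y\in Y$.

(a) All the assertions follow because $\Lambda$ is a closed cone containing $0$. In particular, if $t_ky^k\to y$ with $y^k\in Y$ and $t_k\downarrow0$, then $(0,y)=\lim t_k(1,y^k)\in\Lambda$.

(b) Let $h$ be as in (1.7), and let $\beta\ge\sup_{y\in Y}y\cdot h$ be real. Then $\lambda\cdot(-\beta,h)\le0$ on $\Lambda$, hence on $N$. Proposition 2 gives $p^\uparrow(u;h)\le\beta$, which proves (1.7).

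If $Y=\emptyset$, it follows that $p^\uparrow(u;0)=-\infty$, so $\partial p(u)=\emptyset$. If $Y\neq\emptyset$, then

$$
p^\uparrow(u;h)\le\sup\{y\cdot h\mid y\in Y+Y_0\}\quad\text{for all }h,
$$

the right side being $\infty$ for the vectors $h$ not covered by (1.7). Separation now gives $\partial p(u)\subset\operatorname{cl}\operatorname{co}(Y+Y_0)$.

(c) The first implication has just been shown. If $\partial p(u)=\emptyset$, then by (2.2) no $\lambda\in N$ has $\lambda_0>0$. Thus $N$ is a nonempty set of unit vectors in $\{0\}\times Y_0$. Consequently $\{0\}\ne C\subset\{0\}\times\operatorname{cl}\operatorname{co}Y_0$, and (2.2) gives the conclusion.

(d) Let $G$ be any closed cone containing $0$, and let $S$ be the compact set of its unit vectors. Pointedness of $G$ means that $0\notin\operatorname{co}S$. As $\operatorname{co}S$ is compact, this is equivalent to the existence of $h$ with $y\cdot h<0$ for all $y\in S$. It also implies that

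$$
\operatorname{co}G=\{0\}\cup\{tq\mid t>0,\ q\in\operatorname{co}S\}
$$

is closed.

Taking $G=Y_0$, we see that $Q$ is nonempty exactly when $Y_0$ is pointed. If $s=m$, then $Y_0\subset\mathbb R^m_+$ is pointed. Compactness of $S$ also shows that $Q$ is open.

For $h\in Q$, the supremum in (1.7) is less than $\infty$. Otherwise there would be $y^k\in Y$ with $y^k\cdot h\to\infty$, and a cluster point $y$ of $y^k/|y^k|$ would be a unit vector in $0^+Y\subset Y_0$ with $y\cdot h\ge0$. Therefore $Q\subset\operatorname{int}\{h\mid p^\uparrow(u;h)<\infty\}$.

Suppose now that $Y_0$ is pointed. Then so is $\Lambda$, because in a vanishing sum of its elements every term has $\lambda_0=0$. Hence $\operatorname{co}\Lambda$ is closed and includes $C$. It consists of the finite sums of elements of $\Lambda$, so its slices at $\lambda_0=1$ and $\lambda_0=0$ are

$$
\operatorname{co}Y+\operatorname{co}Y_0=\operatorname{co}(Y+Y_0)\qquad\text{and}\qquad\operatorname{co}Y_0 .
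$$

Thus (1.8) follows from (2.2). Any $h\in Q$ has negative inner product with all nonzero elements of $\operatorname{co}Y_0$, so $\partial^0p(u)$ is pointed. ∎

The sharpening of Gauvin's theorem obtained in [10] also follows, with no outside criterion for Lipschitz continuity.

**Corollary.** *In Theorem 1, suppose $Y_0=\{0\}$. Then $Y$ is compact, $p$ is Lipschitz continuous near $u$, and*

$$
\emptyset\ne\partial p(u)\subset\operatorname{co}Y,\qquad-\infty<p^\uparrow(u;h)\le\max_{y\in Y}y\cdot h\quad\text{for all }h.
$$

**Proof.** By (a), $Y$ is compact, and by (c), $\partial p(u)$ and $Y$ are nonempty. Parts (b) and (d) give the estimates.

Every $\lambda\in N$ now has $\lambda_0>0$. Hence there is a $\kappa>0$ such that $|r|\le\kappa r_0$ for all residuals $r$ at points near $\bar e$; otherwise normalized residuals would cluster at some $\lambda\in N$ with $\lambda_0\le0$. These residuals satisfy $r\cdot v\le0$ for $v=(-\kappa|h|,h)$. By Proposition 1, $z+v\in E$ whenever $z\in E$ is near $\bar e$ and $h$ is small. Therefore

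$$
p(u'+h)\le p(u')+\kappa|h|
$$

for $(u',p(u'))$ near $(u,p(u))$ and small $h$. The case $u'=u$, together with lower semicontinuity, shows that $p$ is continuous at $u$. The inequality then holds for all $u'$ near $u$ and small $h$, which is the Lipschitz property. ∎

## 5. Necessary conditions for local optimality

We finish by recovering the optimality conditions of [10, Theorems 7 and 8]. Problem $(\mathrm P_u)$ is *calm* at a locally optimal solution $x$ if there are no sequences $u^k\to u$ and $x^k\to x$ with $u^k\ne u$, $x^k\in F(u^k)$ and

$$
[f_0(x^k)-f_0(x)]/|u^k-u|\to-\infty .
$$

**Theorem 2.** *Let the $f_i$ be of class $C^2$, with* (1.1) *not assumed, and let $x$ be locally optimal for $(\mathrm P_u)$. If $K_0^2(u,x)=\{0\}$, then $K^2(u,x)$ is nonempty and compact. If $(\mathrm P_u)$ is calm at $x$, then $K^2(u,x)$ is nonempty and closed.*

**Proof.** Add $|x'-x|^4$ to the objective $f_0(x')$. Add also the constraint $|x'-x|^2-\rho^2+u_*\le0$, where $\rho>0$ is small and $u_*$ is a new parameter. The modified family satisfies (1.1); call its value function $\tilde p$.

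At $\tilde u=(u,0)$ the only optimal solution is $x$. The new constraint is inactive there, and the first two derivatives of the objective are unchanged. Apart from an extra zero coordinate, the sets $Y$ and $Y_0$ are therefore $K^2(u,x)$ and $K_0^2(u,x)$. The first assertion follows from the last corollary, and closedness from Theorem 1(a).

If $K^2(u,x)=\emptyset$, then (1.7) gives $\tilde p^\uparrow(\tilde u;0)=-\infty$. By (1.3) there are $t_k\downarrow0$ and $\tilde u^k=(u^k,u_*^k)$ with

$$
|\tilde u^k-\tilde u|\le t_k,\qquad[\tilde p(\tilde u^k)-\tilde p(\tilde u)]/t_k\to-\infty.
$$

Choose optimal solutions $x^k$ of the modified problems at $\tilde u^k$. By (1.2) we may assume $x^k\to x$. These points satisfy $x^k\in F(u^k)$ and $[f_0(x^k)-f_0(x)]/t_k\to-\infty$. Local optimality of $x$ forces $u^k\ne u$ for large $k$. Since $|u^k-u|\le t_k$, calmness fails. ∎
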